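# Parametric Markov Chains: Hardness of Choosing the Elimination Order and Limits of Fraction-free Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability probabilities in parametric Markov chains are rational functions, usually computed by a form of Gaussian elimination. Hutschenreiter, Baier and Klein proposed the fraction-free variant and suggested improving it by better elimination orders and occasional cancellation. We study (1) what such improvements can achieve in the worst case and (2) whether a good order can be found when one exists. We assume that rational functions are stored as quotients of products of expanded polynomials over $\mathbb Q$.

For (1), we construct chains with $k$ parameters and very small solutions on which no choice of pivots, cancellations or factorizations beats the general size bound by more than a factor $(2e)^k$. For (2), we show that the optimal size of the intermediate polynomials in linear chains with $n$ states is NP-hard to approximate within $n^{k-\varepsilon}$, for every fixed $k$ and $\varepsilon>0$. An arbitrary order achieves the ratio $O(n^k)$. With unboundedly many parameters the gap becomes polynomial versus $2^{n^{1-\varepsilon}}$. For diagonal pivots, this holds even if each parameter is the bias of a coin tossed in only two states. All our chains are dense and have constants of polynomial bit length.

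## 1 Introduction

In a *parametric Markov chain* (pMC), the transition probabilities are polynomials in parameters $x_1,\dots,x_k$. The probabilities of reaching a goal solve a linear system $A\cdot p=b$ over the field of rational functions. Daws [5] computed them by eliminating states one at a time. Later implementations control the intermediate expressions by cancelling greatest common divisors (gcds) [9] and by keeping polynomials partially factorized [13].

Hutschenreiter, Baier and Klein [12] (see also the journal version [1]) replaced the gcd-computations by Bareiss' one-step fraction-free elimination [2]. For $n$ states and transition probabilities of degree $d$, every stored polynomial then has at most $\binom{nd+k}{k}$ monomials. They also showed that the result can have $2^k$ monomials [12, Lemma 1]. As directions for improvement they named better heuristics for ordering the states and a combination with gcd-based simplification.

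A bound on the size of the result says little about these directions. Neither can help when the result is large. The relevant question is whether they can keep the computation small when the result is small.

**Contribution.** We call a pMC *tame* if $\det A$ is constant and the degrees of its reachability probabilities do not exceed the maximal degree of its transition probabilities. On a tame chain, fraction-free elimination returns polynomials of low degree over a constant denominator, so nothing remains to be cancelled. All our lower bounds hold for tame chains.

Section 3 gives chains on which every elimination must store a polynomial with $(nd/(2k)+1)^k$ monomials, while each reachability probability has at most $kd+1$. The bound allows arbitrary pivots, row scalings and partial factorizations. It is tight up to a factor $(2e)^k$.

Section 4 contains the main results, which concern the choice of the order. For linear chains with a fixed number $k$ of parameters, it is NP-hard to tell whether some order keeps all entries of the fraction-free algorithm at degree at most 3, or every elimination needs $n^{k-\varepsilon}$ monomials. Thus, unless P = NP, no efficient heuristic has a worst-case approximation exponent better than that of an arbitrary order.

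For simple chains, whose parameters are biases of coins, we obtain a gap between polynomial size and $2^{n^{1-\varepsilon}}$ for diagonal pivots. Here the number of coins grows, but each is tossed in only two states. This is a sharp threshold: if each coin of a tame simple chain is tossed in one state, an order with entries of degree at most 2 can be found in polynomial time.

**Related work.** Ordering heuristics for pMCs are compared experimentally in [7]. The survey [14] points to an NP-hardness result for state elimination in automata, where the order determines the size of the resulting expression. In sparse elimination, it is NP-hard to minimize the fill-in [20] or the number of operations [18], and approximation schemes for vertex elimination are excluded in [4]. Fill-in and operation counts depend only on the graph and are always polynomially bounded. Our measure is the size of the operands, and the non-trap states of our linear chains form a complete graph.

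The cost of fraction-free elimination on dense symbolic matrices is analysed in [8, 17], in models where the determinant itself is large. Common factors in its rows are studied in [19]. A numerical counterpart of Section 3 is due to Higham and Higham [10], who give matrices with large growth under every pivoting strategy.

We use three known tools: explicit expanders [11], the rank extractors of Gabizon and Raz [6], and a 2-adic form of the classical Newton polytope argument (see [3] for its use with sparse polynomials).

## 2 Preliminaries

We write $M[U,V]$ for the submatrix of $M$ with rows $U$ and columns $V$, and $\mathbf 1$ for the all-ones vector. Polynomials have rational coefficients, and irreducibility is over $\mathbb Q$.

**Parametric Markov chain.** Our pMCs have $n$ *inner* states and two traps, *goal* and *fail*. Their transition probabilities $\mathbf P(s,t)$ are polynomials in $x_1,\dots,x_k$. A valuation is *admissible* if it makes all edge probabilities positive and gives each inner state a probability distribution. We assume that an admissible valuation exists and that every state can reach a trap.

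Let $A$ be the restriction of $I-\mathbf P$ to the inner states, and let $b_s=\mathbf P(s,\mathit{goal})$. The principal minors of $A$ are nonzero at admissible valuations, and $p=A^{-1}b$ is the vector of reachability probabilities.

A pMC is *linear* if its transition probabilities have degree at most 1. It is *simple* (cf. [15]) if each inner state either has constant probabilities or *tosses* some $x_i$, meaning that it has two successors, with probabilities $x_i$ and $1-x_i$.

**Fraction-free elimination.** By *FF* we mean the one-step algorithm [12, Algorithm 1], applied after arranging the inner states in some order. After the states in $U$ have been processed, the entry in a remaining row $i$ and column $j$ is the minor of $(A\mid b)$ with rows $U\cup\{i\}$ and columns $U\cup\{j\}$ [2]. Back substitution produces the polynomials $\det(A)\cdot p_s$, which are also minors up to sign. The *swell* of an order is the largest number of monomials in any of these entries.

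**Runs and their cost.** A *run* transforms $(A\mid b)$ by operations of two kinds.

- A *scaling* multiplies a row by a nonzero rational function.
- A *pivot step* selects a nonzero entry, the *pivot*, in an unused row and an unused column of $A$. It clears this column in the other unused rows by subtracting multiples of the pivot row.

A run has $n$ pivot steps. It is *diagonal* if all pivots lie on the diagonal. State elimination, naive fraction-free elimination and FF are diagonal runs, and they remain so if common factors are cancelled at any time.

For a rational function $f\ne0$, let $\mu(f)$ be the least $s$ such that $f$ is a quotient of products of polynomials with at most $s$ monomials each. The number of factors is unrestricted, and they need not be coprime. The *cost* of a run is the maximum of $\mu$ over its pivots and scaling factors.

An implementation that stores these operands in expanded or partially factorized form must therefore store a polynomial whose number of monomials is at least the cost. In particular, the swell of an order is at least the cost of the corresponding run of FF.

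**Lemma 1.** *If the first $m$ pivots of a run occupy the rows $U$ and columns $V$, then $\det A[U,V]\neq0$, and the run has cost at least $\mu(\det A[U,V])$.*

*Proof.* During the first $m$ pivot steps, the rows in $U$ are changed only by scalings and by adding multiples of other rows in $U$. The submatrix becomes triangular up to permutations. Hence $\pm\det A[U,V]$ is the product of the $m$ pivots, divided by the scaling factors applied to these rows before they became pivot rows. Finally, $\mu(fg)$ and $\mu(f/g)$ are at most $\max\{\mu(f),\mu(g)\}$. ∎

**Sparse multiples.** A multiple of a polynomial can have far fewer monomials than the polynomial itself, as $x^m-1$ and $1+x+\dots+x^{m-1}$ show. We therefore need more than a count of monomials.

Let $v_2$ be the 2-adic valuation. For $w\in\mathbb R^k$, the *weight* of a term $cx^\alpha$ is $v_2(c)+\langle w,\alpha\rangle$. An exponent of $f$ is *exposed* if, for some $w$, its term is the unique lightest term of $f$. In a multilinear polynomial every exponent $\alpha$ is exposed: take $w_i$ very negative if $\alpha_i=1$ and very positive otherwise.

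**Lemma 2.** *Let $f\ne0$ be a polynomial.*

*(a) Passing to the homogeneous part of highest degree does not increase $\mu$. Neither does substituting rational constants for variables, provided the result is nonzero.*

*(b) If $f$ is irreducible and has $s$ exposed exponents, then $\mu(f)\ge s$.*

*Proof.* (a) Taking the part of highest degree is multiplicative and does not increase the number of monomials. The same holds for taking the first nonzero coefficient in the expansion in powers of $x_i-c$. Apply these maps to all factors in a representation of $f$.

(b) In any representation, some factor of the numerator has the form $fg$ with $g\ne0$. Let $\alpha$ be exposed in $f$. The vectors $w$ that expose it form an open set, so one of them also exposes an exponent $\beta$ of $g$. The coefficient of $x^{\alpha+\beta}$ in $fg$ is a sum of products $f_{\alpha'}g_{\beta'}$ of coefficients, and $f_\alpha g_\beta$ is the unique summand of least valuation. Thus this coefficient is nonzero, and $\alpha+\beta$ determines $\alpha$. So $fg$ has at least $s$ monomials. ∎

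**Bordered matrices.** We control determinants with parameters through the rank of a constant matrix.

**Lemma 3.** *Let $Z$, $B$, $C$ be rational matrices of formats $m\times m$, $m\times r$, $r\times m$. Let $X$ be an $r\times r$ polynomial matrix, and let $K=\begin{pmatrix}Z&B\\ C&0\end{pmatrix}$.*

*(a) If the entries of $X$ have degree at most 1, then $\det(Z+BXC)$ is zero or has degree at most $\operatorname{rank}K-m$.*

*(b) If $K$ is invertible and $Y$ is the lower right $r\times r$ block of $K^{-1}$, then $\det(Z+BXC)=\det K\cdot\det(Y-X)$.*

*Proof.* By the Schur complement formula, $\det(Z+BXC)$ is the determinant of
$$\begin{pmatrix}Z&B\\-XC&I\end{pmatrix}=\begin{pmatrix}I&0\\0&-X\end{pmatrix}K+\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$
For (a), expand by multilinearity in the last $r$ rows. A term that takes $j$ of these rows from the first summand has degree at most $j$. It has $m+j$ rows in the row space of $K$, so it vanishes if $m+j>\operatorname{rank}K$.

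For (b), multiply by $K^{-1}$ on the right. The result is block triangular with diagonal blocks $I$ and $Y-X$. ∎

## 3 Limits of fraction-free Gaussian elimination

We build chains in which the parameters enter through a matrix $BXC$ with $CB=0$. Its square is zero, so the solution is small. This cancellation involves all states, however, and it fails in the submatrices through which a run has to pass.

**A determinant without sparse multiples.** Let $k,d\ge1$, and let $r\ge2$ be a multiple of $k$. Put $\ell=rd/k$ and $L=k\ell^2+2$. The polynomial
$$g=\prod_{i=1}^k\prod_{a=1}^{\ell}(x_i-6^a)$$
is a product $g_1\cdots g_r$ of monic univariate polynomials of degree $d$ with integer coefficients. Let $X$ be the $r\times r$ matrix with diagonal $g_1,\dots,g_r$, ones directly above the diagonal, $3\cdot2^L$ in position $(r,1)$, and zeros elsewhere. Then $\det X=g\pm3\cdot2^L$.

Let $\mathcal R$ be the ring of rationals whose denominators are coprime to 6.

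**Lemma 4.** *If all entries of $Z$ lie in $6^L\mathcal R$, then $\mu(\det(X+Z))\ge(\ell+1)^k$.*

*Proof.* The polynomial $f=\det(X+Z)$ has degree $rd$ and is congruent to $g\pm3\cdot2^L$ modulo $6^L\mathcal R$.

The univariate polynomial $f(x,\dots,x)$ is monic of degree $rd$ and congruent to $x^{rd}$ modulo 3. Since $rd\ge2$, its constant term is congruent to $\pm3\cdot2^L$ modulo 9. By Eisenstein's criterion it is irreducible. The substitution preserves the degree, so $f$ is irreducible as well.

Now let $w\in\{\frac12,\frac32,\dots,\ell+\frac12\}^k$. Each factor $x_i-6^a$ has a unique lightest term, and hence so does $g$. The exponent of $x_i$ in this term is the number of $a\in\{1,\dots,\ell\}$ with $a>w_i$. Its weight is at most $k\ell^2<L$, whereas every term of $f-g$ has weight at least $L$. So $w$ exposes the same exponent in $f$. Thus all of $\{0,\dots,\ell\}^k$ is exposed, and Lemma 2(b) applies. ∎

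**From matrices to chains.** Put $A_0=I-\frac1{2n}\mathbf 1\mathbf 1^\top$. For a matrix $B$ with $n$ rows, $B_U$ denotes its rows in $U$. For a matrix $C$ with $n$ columns, $C_V$ denotes its columns in $V$. For $|U|=|V|$, define
$$K_{B,C}(U,V)=\begin{pmatrix}A_0[U,V]&B_U\\C_V&0\end{pmatrix}.$$

**Lemma 5.** *Let $k,d,r,X$ be as above, and let $B\in\mathbb Z^{n\times r}$ and $C\in\mathbb Z^{r\times n}$ satisfy $CB=0$ and $C\mathbf 1=0$. In time polynomial in $d$ and the size of $B$ and $C$, one can construct a tame pMC with constant $b$ and with $A=A_0+\lambda BXC$ for a rational $\lambda>0$, such that*
$$\mu(\det A[U,V])\ge(rd/k+1)^k\quad\text{whenever }K_{B,C}(U,V)\text{ is invertible.}$$

*Proof.* Cramer's rule gives a polynomial bound $\beta$ on the bit length of the entries of all inverses $K_{B,C}(U,V)^{-1}$ that exist. Choose $\lambda=6^{-L'}$ with $L'\ge L+\beta$ so large that all entries of $\lambda BXC$ have absolute value below $1/(2n)$ on $[0,1]^k$. A polynomially bounded $L'$ suffices. For inner states $s,t\in\{1,\dots,n\}$, put
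$$\mathbf P(s,t)=\frac1{2n}-\lambda(BXC)_{s,t},\qquad \mathbf P(s,\mathit{goal})=\frac{s}{4n},\qquad \mathbf P(s,\mathit{fail})=\frac12-\frac{s}{4n}.$$
Since $C\mathbf 1=0$, all valuations in $[0,1]^k$ are admissible.

We have $CA_0=C$, so $A=(I+\lambda BXC)A_0$. From $(BXC)^2=0$ we get
$$\det A=\det A_0=\tfrac12,\qquad p=A_0^{-1}(I-\lambda BXC)\,b.\tag{1}$$
Thus the chain is tame.

If $K_{B,C}(U,V)$ is invertible, Lemma 3(b) shows that $\det A[U,V]$ is a nonzero constant multiple of $\det(X-Y/\lambda)$, where $Y$ is a block of the inverse. The entries of $Y/\lambda$ lie in $6^L\mathcal R$, and Lemma 4 applies. ∎

**Theorem 6 (Worst case under arbitrary pivoting).** *Let $k,d\ge1$, and let $n\ge4$ be a multiple of $2k$. There is a tame pMC with $n$ inner states, $k$ parameters and transition probabilities of degree at most $d$ such that each transition probability and each reachability probability has at most $kd+1$ monomials, but every run has cost at least*
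$$\Bigl(\frac{nd}{2k}+1\Bigr)^k.$$

*Proof.* Let $r=n/2$. We take generator and parity-check matrices of a Reed–Solomon code. For $0\le u<n$ and $0\le j<r$, with $0^0=1$, put
$$B_{u,j}=u^j,\qquad C_{j,u}=(-1)^u\binom{n-1}{u}u^j.$$
The $(n-1)$-st finite difference annihilates polynomials of degree at most $n-2$. Hence $CB=0$ and $C\mathbf 1=0$, and we can apply Lemma 5. The entries of $X$ involve only the monomials $1$ and $x_i^j$ with $1\le j\le d$. By (1), the same is true of $p$.

Let $U$ and $V$ be the rows and columns of the first $r$ pivots of a run. Then $B_U$ and $C_V$ are invertible, being Vandermonde matrices up to transposition and scaling. Therefore $K_{B,C}(U,V)$ is invertible, and Lemmas 5 and 1 give the bound. ∎

Every order has swell at most $\binom{nd+k}{k}\le(2e)^k(nd/(2k)+1)^k$. For fixed $k$, Theorem 6 is therefore tight up to a constant factor.

## 4 Complexity of the ordering problem

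The chains of Theorem 6 have no good order. We now ask whether good orders can be recognized or found when they do exist. Given a tame pMC, we consider two problems.

| Problem | Task |
|---|---|
| (Value) | Approximate the least swell of an order. |
| (Find) | Choose pivot positions that admit a run of small cost. |

We reduce from the NP-complete problem PARTITION [16]. An instance consists of positive integers $a_1,\dots,a_q$ with even sum $2\sigma$. It is *solvable* if some subfamily has sum $\sigma$. Put $\omega=2\sigma+1$.

**Ordering matrices of rank one.** A product $CB$ is a sum of matrices of rank at most one, one for each column of $C$ and the corresponding row of $B$. We call their indices *items*. The next lemma ties PARTITION to the ranks of the partial sums.

**Lemma 7.** *From an instance of PARTITION and an integer $\rho\ge1$ in unary, one can compute in polynomial time integer matrices $B,C$ with $N=O(q\rho)$ items, $CB=0$ and $C\mathbf 1=0$. Every order of the items has a distinguished* middle prefix*, computable in polynomial time and containing at least $\rho$ items. Moreover:*

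*(a) If the instance is solvable, some order satisfies $\operatorname{rank}(C_JB_J)\le1$ for all its prefixes $J$.*

*(b) If it is unsolvable and $J$ is the middle prefix of any order, then $\operatorname{rank}(C\operatorname{diag}(\theta)B)\ge\rho$ whenever $\theta_u=0$ for $u\in J$ and $\theta_u\in\{1,\omega,1+\omega\}$ for $u\notin J$.*

*Proof.* The Margulis–Gabber–Galil construction gives an explicit 8-regular multigraph on $h^2$ vertices for every $h$. Every set $T$ of at most half its vertices has at least $\gamma|T|$ outgoing edges, where $\gamma>0$ is an absolute constant [11, Section 8]. Take a suitable even $h=O(\sqrt\rho)$, and delete loops and parallel copies of edges. Choosing edges greedily shows that every bisection of this graph is crossed by a matching with $\rho$ edges.

Index the rows of $C$ by vertices and the columns of $B$ by edges. Write $\mathbf e_v$ and $\mathbf f_e$ for the corresponding unit vectors. The items are as follows.

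| Item | Column of $C$ | Row of $B$ |
|---|---|---|
| vertex $v$ | $-\sigma\mathbf e_v$ | $\sum_{e\ni v}\mathbf f_e$ |
| edge $e=\{v,v'\}$ | $-\sigma(\mathbf e_v+\mathbf e_{v'})$ | $\mathbf f_e$ |
| triple $(v,e,j)$ with $v\in e$ and $1\le j\le q$ | $a_j\mathbf e_v$ | $\mathbf f_e$ |

One more item has a zero row in $B$, and its column in $C$ is chosen so that $C\mathbf 1=0$. The middle prefix of an order is the shortest prefix containing half of the vertex items. It has at least $\rho$ items, by the matching property.

The entry $(v,e)$ of $C\operatorname{diag}(\theta)B$ is zero if $v\notin e$. Otherwise it equals
$$\sum_{j=1}^q\theta_{(v,e,j)}a_j-\sigma(\theta_v+\theta_e).\tag{2}$$
Taking $\theta=\mathbf 1$ gives $CB=0$.

(a) Let $\sum_{j\in T}a_j=\sigma$. For each vertex $v$ in turn, list $v$ and then its triples with $j\in T$. Next, for each edge $e$ in turn, list $e$ and then its triples with $j\notin T$. Put the additional item last. By (2), each block sums to zero. Within a block, the partial sum is supported on one row or one column.

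(b) The vertex items in $J$ define a bisection. Each edge $e$ of a crossing matching has an endpoint $v$ such that exactly one of the items $v,e$ lies in $J$.

Write $\theta=\theta'+\omega\theta''$ with 0/1-vectors $\theta',\theta''$, and let $z',z''$ be the values of (2) for these vectors. Both $\theta'_v+\theta'_e$ and $\theta''_v+\theta''_e$ lie in $\{0,1\}$, and at least one of them is 1. Since the instance is unsolvable, $z'$ and $z''$ are not both zero. As $|z'|\le2\sigma<\omega$, the entry $z'+\omega z''$ is nonzero.

The columns of the $\rho$ matching edges are thus nonzero. They have disjoint supports, so they are independent. ∎

We compress $B$ and $C$ with the matrices $R_t=(t^{ij})_{i,j\ge1}$ of Gabizon and Raz [6]. These have $r$ rows and as many columns as the context requires. We include a proof of the form that we need.

**Lemma 8.** *There is a polynomial $\pi$ with the following property. Let $F$ and $M$ be rational matrices with equally many columns, where $F$ may have no rows. If $r$ and the bit sizes of $F$ and $M$ are at most $\beta$, then for all $t\ge2^{\pi(\beta)}$,*
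$$\operatorname{rank}\begin{pmatrix}F\\R_tM\end{pmatrix}=\min\left\{\operatorname{rank}F+r,\ \operatorname{rank}\begin{pmatrix}F\\M\end{pmatrix}\right\}.$$

*Proof.* The inequality $\le$ is clear. For the converse, first treat $t$ as an indeterminate. By restricting to the kernel of $F$, it suffices to consider the case where $F$ has no rows.

Put $s=\min\{r,\operatorname{rank}M\}$. The column space of $M$ contains vectors $y_1,\dots,y_s$ whose last nonzero positions satisfy $j_1<\dots<j_s$. Entry $i$ of $R_ty_l$ has degree $ij_l$ in $t$. By the rearrangement inequality, the diagonal gives the unique term of highest degree in the determinant of these entries for $1\le i,l\le s$. So the rank is at least $s$.

For the original $F$ and $M$, some minor of the required order is therefore a nonzero polynomial in $t$. Its coefficients have polynomial bit length. By Cauchy's bound, its roots are below $2^{\pi(\beta)}$ for a suitable $\pi$. ∎

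**Linear pMCs.** In the chains of Lemma 5, the ranks of the partial sums govern the degrees of the minors.

**Theorem 9 (NP-hardness of approximation, linear case).** *Fix $k\ge1$ and $\varepsilon>0$. For tame linear pMCs with $n$ inner states and $k$ parameters, it is NP-hard to distinguish between the following cases.*

*(a) Under some order, all entries of FF have degree at most 3.*

*(b) Every run, diagonal or not, has cost at least $n^{k-\varepsilon}$.*

*If $k\le n$ is part of the input, the same holds with $2^{n^{1-\varepsilon}}$ in (b).*

*Proof.* Let $r\ge2$ be a multiple of $k$, to be fixed at the end. Take $B$ and $C$ from Lemma 7 with $\rho=2r+2$, and let $n=N$. Put
$$\tilde C=R_tC,\qquad\tilde B=BR_{t'}^\top.$$
We choose first $t$ and then $t'$ as integers large enough for the applications of Lemma 8 below. Polynomial bit length suffices, uniformly in $U$ and $V$. Since $\tilde C\tilde B=0$ and $\tilde C\mathbf 1=0$, Lemma 5 with $d=1$ turns $\tilde B,\tilde C$ into a tame linear pMC.

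As $A_0-I$ has rank one, we have
$$\bigl|\operatorname{rank}K_{B,C}(U,U)-|U|-\operatorname{rank}(C_UB_U)\bigr|\le1.\tag{3}$$

*Solvable instances.* Use the order from Lemma 7(a), and let $U$ be a prefix. By (3), the rank of $K_{B,C}(U,U)$ is at most $|U|+2$. Compression does not increase it. Adding one row and one column gives rank at most $|U|+4$. By Lemma 3(a), the corresponding minor of order $|U|+1$ has degree at most 3. This includes the constant column $b$, to which we assign a zero column of $\tilde C$. Back substitution produces entries of degree at most 1, since the chain is tame.

*Unsolvable instances.* Given a run, order the items as its pivot rows. Let $U$ be the middle prefix, let $m=|U|$, and let $V$ be the columns of the first $m$ pivots. Apply Lemma 7(b) with $\theta_u=1$ outside $U$. Since $CB=0$, this gives $\operatorname{rank}(C_UB_U)\ge2r+2$.

By Lemma 1, the matrix $A[U,V]$ is nonsingular. Since $A-I$ has rank at most $r+1$, we get $|U\cap V|=\operatorname{rank}I[U,V]\ge m-r-1$. Thus $K_{B,C}(U,V)$ lacks at most $r+1$ columns of $K_{B,C}(U,U)$. By (3),
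$$\operatorname{rank}K_{B,C}(U,V)\ge m+(2r+2)-1-(r+1)=m+r.$$

Write $Z=A_0[U,V]$. The nonsingularity of $A[U,V]=Z+\lambda\tilde B_UX\tilde C_V$ implies that both $(Z\ \ B_U)$ and $(Z^\top\ \ \tilde C_V^\top)$ have rank $m$. Lemma 8 with $F=(Z\ \ B_U)$ and $M=(C_V\ \ 0)$ shows that $K_{B,\tilde C}(U,V)$ has rank $m+r$. A second application, with $F=(Z^\top\ \ \tilde C_V^\top)$ and $M=(B_U^\top\ \ 0)$, shows that $K_{\tilde B,\tilde C}(U,V)$ has rank $m+r$. This matrix is therefore invertible. By Lemmas 5 and 1, the run has cost at least $(r/k+1)^k$.

*Choice of $r$.* We have $r\le n\le cqr$ for an absolute constant $c$. For fixed $k$, taking $r\ge(cqk)^{k/\varepsilon}$ gives $(r/k)^k\ge n^{k-\varepsilon}$. For the last claim, take $k=r\ge(cq)^{1/\varepsilon}$, so that $2^r\ge2^{n^{1-\varepsilon}}$. In both cases $r$ can be chosen polynomial in $q$. ∎

In case (a), the least swell is at most $\binom{k+3}{3}$. Applying the theorem with $\varepsilon/2$ and large $r$ shows that (Value) is NP-hard within a factor $n^{k-\varepsilon}$. Every order has swell $O(n^k)$, so this exponent is optimal.

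**Simple pMCs.** In a simple pMC, one can always eliminate the constant states first, with no growth in degree. Expanding the previous construction into coin tosses therefore need not preserve its hardness. Instead, we give each item its own coin.

**Theorem 10 (NP-hardness of approximation, simple case).** *Fix $\varepsilon>0$. For tame simple pMCs with $n$ inner states in which each parameter is tossed in two states, it is NP-hard to distinguish between the following cases.*

*(a) Under some order, all entries of FF have degree at most 14. In particular, FF then runs in polynomial time.*

*(b) Every diagonal run has cost at least $2^{n^{1-\varepsilon}}$.*

*There is also an infinite family of such pMCs on which every diagonal run has cost $2^{\Omega(n)}$.*

*Proof.* Take $B$ and $C$ from Lemma 7 with $\rho=2r$. Applying Lemma 8 twice with empty $F$, choose $\tilde C=R_tC$ and $\tilde B=BR_{t'}^\top$, for integers $t,t'$ of polynomial bit length, such that for all $\theta\in\{0,1,\omega,1+\omega\}^N$,
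$$\operatorname{rank}(C\operatorname{diag}(\theta)B)\ge r\quad\Longrightarrow\quad\tilde C\operatorname{diag}(\theta)\tilde B\text{ is invertible.}\tag{4}$$

*Construction.* Item $u\in\{1,\dots,N\}$ has a parameter $x_u$ and two *coin states*, $u$ and $N+u$. Let $\Gamma=(u^{j-1})$ be the $N\times r$ Vandermonde matrix. For small positive rationals $\eta$ and $\delta$, fixed below, define
$$D=\begin{pmatrix}I_N\\-I_N\end{pmatrix},\qquad E=(I_N\ \ I_N),\qquad\hat B=\begin{pmatrix}\tilde B\\\omega\tilde B\end{pmatrix},\qquad H=\delta\,\Gamma\tilde C,$$
$$Q^0=\eta\mathbf 1\mathbf 1^\top+\delta\hat B\,\Gamma^\top(\omega I_N\ \ {-I_N}),\qquad W=HE(I-Q^0),\qquad Q(x)=Q^0+D\operatorname{diag}(x)W.$$
Let $Q^1=Q(\mathbf 1)$. If $v$ is a coin state of item $u$, then row $v$ of $Q(x)$ equals row $v$ of $(1-x_u)Q^0+x_uQ^1$.

The coin state $v$ moves to a *draw state* $(v,1)$ with probability $x_u$, and to $(v,0)$ otherwise. The draw state $(v,a)$ moves to each coin state $v'$ with probability $Q^a_{v,v'}$. It moves to *goal* with probability $y_v=v/(8N)$, and to *fail* with the remaining probability. Each item owns six states, so $n=6N$.

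Eliminating the draw states leaves the system $(I-Q(x))\,p=y$ on the coin states, and
$$I-Q(x)=(I-D\operatorname{diag}(x)HE)(I-Q^0).$$
Since $ED=0$, the first factor has determinant 1 and inverse $I+D\operatorname{diag}(x)HE$. Hence $\det A$ is constant. The reachability probabilities have degree at most 1 at the coin states, and therefore also at the draw states. So the chain is tame.

*An identity.* Let $\xi\in\{0,1\}^N$ and $Q=Q(\xi)$, and let $\Sigma$ be a diagonal 0/1-matrix of order $2N$. We claim that
$$W(I-\Sigma Q)^{-1}D=-\delta^2(1+\omega)\,\Gamma Y\Gamma^\top,\tag{5}$$
where
$$Y=\tilde CE(I-\Sigma)(I-Q\Sigma)^{-1}(I-D\operatorname{diag}(\xi)HE)\hat B.$$
Indeed, $ED=0$ gives $W=HE(I-Q)$. Writing $I-Q=(I-\Sigma Q)-(I-\Sigma)Q$ and using $Q(I-\Sigma Q)^{-1}=(I-Q\Sigma)^{-1}Q$, we obtain
$$W(I-\Sigma Q)^{-1}D=-HE(I-\Sigma)(I-Q\Sigma)^{-1}QD.$$
Finally, $QD=(I-D\operatorname{diag}(\xi)HE)\,Q^0D$ and $Q^0D=\delta(1+\omega)\hat B\Gamma^\top$. This proves (5).

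*Choice of the constants.* We use the maximum row sum norm. Given $\eta\le1/(8N)$, choose $\delta$ so small that all entries of $Q^0$ and $Q^1$ lie in $(0,2\eta)$ and $\|HE\|\le\eta$. Then the chain is well defined. Moreover, $\|Q\|\le4N\eta\le1/2$, so the inverses above exist.

Let $Y_0=\tilde CE(I-\Sigma)\hat B$. Then
$$\|Y-Y_0\|\le10N\eta\,\|\tilde CE\|\,\|\hat B\|.$$
The matrix $Y_0$ is integral, has polynomial bit size, and does not depend on $\eta$ or $\delta$. By Cramer's rule, we can fix $\eta$ so that, for all $\xi$ and $\Sigma$, the matrix $Y$ is invertible whenever $Y_0$ is. Both $\eta$ and $\delta$ need only polynomially many bits.

*Unsolvable instances.* Given a diagonal run, order the items by the time at which their last state is used as a pivot. Let $J$ be the middle prefix. Let $U$ be the set of states used up to the moment when the last item of $J$ is completed.

Every item $u\notin J$ has a state outside $U$. We can thus choose $\xi_u\in\{0,1\}$ so that, for at least one of its coin states $v$, the states $v$ and $(v,\xi_u)$ are not both in $U$. Put $\xi_u=0$ for $u\in J$. For each coin state $v$ of an item $u$, let $\Sigma_{v,v}=1$ exactly if both $v$ and $(v,\xi_u)$ lie in $U$. Then
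$$Y_0=\tilde C\operatorname{diag}(\theta)\tilde B,\qquad\text{where }\theta_u=(1-\Sigma_{u,u})+\omega(1-\Sigma_{N+u,N+u}).$$
This $\theta$ satisfies the hypothesis of Lemma 7(b). By (4), $Y_0$ is invertible, and hence so is $Y$.

In $\det A[U,U]$, substitute $\xi_u$ for $x_u$ for all $u\notin J$. Eliminate the draw states in $U$, and pad the matrix with unit rows for the coin states outside $U$. Let $X_J$ be diagonal with entries $x_u$ on $J$ and zeros elsewhere. By (5) and the identity $\det(I+MM')=\det(I+M'M)$, the resulting determinant is
$$\det(I-\Sigma Q-DX_JW)=\det(I-\Sigma Q)\cdot\det\bigl(I_r+\delta^2(1+\omega)\,Y\Gamma^\top X_J\Gamma\bigr).$$
By the Cauchy–Binet formula, its part of highest degree is a nonzero constant multiple of
$$f=\sum_{T\subseteq J,\ |T|=r}\det(\Gamma_T)^2\prod_{u\in T}x_u,$$
where $\Gamma_T$ consists of the rows in $T$. All these coefficients are nonzero, and $|J|\ge2r$.

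The polynomial $f$ is irreducible. Otherwise it would have two nonconstant homogeneous factors on disjoint sets of variables, and all its monomials would contain equally many variables from the first set. But some monomial contains a given variable of the first set and omits a given variable of the second. Exchanging the two yields another monomial of $f$, a contradiction.

By Lemmas 1 and 2, the cost is at least $\binom{|J|}{r}\ge2^r$. Since $n=O(qr)$, a suitable $r$ polynomial in $q$ gives (b). The fixed unsolvable instance $q=1$, $a_1=2$ gives $n=O(r)$ and proves the last assertion of the theorem.

*Solvable instances.* Use the order from Lemma 7(a), listing the six states of each item consecutively. Tameness takes care of the back substitution. Every other entry of FF is a minor of $(A\mid b)$ whose rows and columns consist of the states of a prefix $J$ of the items, plus at most six further rows and columns. Let $U$ now denote the set of coin states of $J$.

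To the row of each $v\in U$, add the rows of $(v,0)$ and $(v,1)$, weighted by the probabilities of moving to them. The columns of these draw states become unit vectors, so we can delete their rows and columns. The rows in $U$ now agree with those of $I-Q^0-D\operatorname{diag}(x)W$ on the coin columns, and they are constant elsewhere.

Apply Laplace expansion along the further rows, which contribute degree at most 6. It remains to bound by 8 the degree of a minor with rows $U$ and at most six columns outside $U$. Each such column increases the rank of the bordered matrix by at most one. By Lemma 3(a), it thus suffices that the bordered matrix for rows and columns $U$ has rank at most $|U|+2$.

Let $\xi=0$, and let $\Sigma$ be the diagonal indicator matrix of $U$. The matrix $(I-\Sigma Q^0)^{-1}\Sigma$ is the inverse of $(I-Q^0)[U,U]$, padded with zeros. Taking the Schur complement, we see that the rank in question is
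$$|U|+\operatorname{rank}\bigl(W(I-\Sigma Q^0)^{-1}\Sigma D\bigr).$$
Here $\Sigma D$ arises from $D$ by setting the columns outside $J$ to zero. By (5), the second summand is at most $\operatorname{rank}Y$.

Since $\Sigma$ agrees on the two coin states of each item, we have $(\omega I_N\ \ {-I_N})\Sigma\hat B=0$. Hence $Q^0\Sigma\hat B$ has rank at most one, and so does $(I-Q^0\Sigma)^{-1}\hat B-\hat B$. It follows that $Y$ differs from $Y_0=-(1+\omega)\tilde C_J\tilde B_J$ by a matrix of rank at most one. Lemma 7(a) now gives $\operatorname{rank}Y\le2$. ∎

In a simple pMC, each row of $(A\mid b)$ has degree at most 1 and involves at most one parameter. Every order therefore has swell at most $2^n$, and the bound $2^{\Omega(n)}$ is optimal up to the constant in the exponent. The two occurrences of each parameter are needed as well.

**Lemma 11.** *For a tame simple pMC in which each parameter is tossed in only one state, one can compute in polynomial time an order under which all entries of FF have degree at most 2.*

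*Proof.* Let $A_*$ be the value of $A$ at $(\frac12,\dots,\frac12)$. Put $z_s=x_i-\frac12$ if state $s$ tosses $x_i$, and $z_s=0$ if $s$ is constant. Then $A=(I-\operatorname{diag}(z)M)A_*$ for a rational matrix $M$, computable in polynomial time, whose rows at constant states are zero.

Since $\det A$ is constant and the nonzero $z_s$ are independent variables, all nonempty principal minors of $M$ vanish. The directed graph of $M$ is therefore acyclic, because a shortest cycle would give a nonzero principal minor. Order the states so that $M$ is strictly lower triangular.

For each prefix $U$, the rows of $A$ in $U$ arise from those of $A_*$ by a transformation of determinant 1. Hence $\det A[U\cup\{i\},U\cup\{j\}]$ has degree at most 1. The entries in the column $b=Ap$ have degree at most 2, by multilinearity and tameness. Back substitution produces entries of degree at most 1. ∎

**Finding an order.** A heuristic might produce a good order without computing its swell. The reductions exclude this too.

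**Theorem 12 (Hardness of (Find)).** *Consider the setting of Theorem 9, or that of Theorem 10 with diagonal pivots. Unless P = NP, no polynomial-time algorithm outputs, for every pMC in case (a), a sequence of pivot positions that admits a run of cost below the bound in case (b).*

*Proof.* Both proofs use unsolvability only to obtain $\operatorname{rank}(C\operatorname{diag}(\theta)B)\ge\rho$, for a vector $\theta$ that is computable in polynomial time from the pivot positions. Whenever this inequality holds, every run with these positions meets the bound in (b).

Run the supposed algorithm on the constructed chain, stopping it at its time bound. Accept exactly if it returns pivot positions for which the inequality fails. Solvable instances are accepted by assumption, and unsolvable instances are rejected by Lemma 7(b). This decides PARTITION in polynomial time. ∎

## 5 Conclusion

The first part showed that, for a fixed number of parameters, reordering, cancellation and factorization improve the worst-case size of the polynomials in fraction-free elimination by at most a constant factor. This holds even when the solution is very small. The second part showed that good orders, where they exist, are hard to recognize and to find. The approximation exponent is optimal for linear chains with a fixed number of parameters. For tame simple chains, the hardness begins with the second occurrence of each parameter.

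These results concern elimination with expanded or factorized polynomials. They do not apply to representations by arithmetic circuits [7], nor to interpolation, which solves a tame linear chain from $k+1$ numerical instances. They thus give a provable reason to complement elimination with such methods.

Our constructions use dense graphs and long rational constants. We leave open whether the same bounds hold for bounded out-degree, for constants of logarithmic length, or for simple chains with a fixed number of parameters.

## References

[1] C. Baier, C. Hensel, L. Hutschenreiter, S. Junges, J.-P. Katoen & J. Klein (2020): *Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination.* Information and Computation 272.

[2] E. H. Bareiss (1968): *Sylvester's identity and multistep integer-preserving Gaussian elimination.* Mathematics of Computation 22.

[3] V. Bhargava, S. Saraf & I. Volkovich (2020): *Deterministic factorization of sparse polynomials with bounded individual degree.* Journal of the ACM 67.

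[4] A. Crane et al. (2026): *An evaluation of vertex elimination strategies for algorithmic differentiation.* arXiv:2605.24280.

[5] C. Daws (2005): *Symbolic and parametric model checking of discrete-time Markov chains.* ICTAC 2004.

[6] A. Gabizon & R. Raz (2008): *Deterministic extractors for affine sources over large fields.* Combinatorica 28.

[7] P. Gainer, E. M. Hahn & S. Schewe (2018): *Accelerated model checking of parametric Markov chains.* arXiv:1805.05672.

[8] W. M. Gentleman & S. C. Johnson (1976): *Analysis of algorithms, a case study: Determinants of matrices with polynomial entries.* ACM Transactions on Mathematical Software 2.

[9] E. M. Hahn, H. Hermanns & L. Zhang (2011): *Probabilistic reachability for parametric Markov models.* Software Tools for Technology Transfer 13.

[10] N. J. Higham & D. J. Higham (1989): *Large growth factors in Gaussian elimination with pivoting.* SIAM Journal on Matrix Analysis and Applications 10.

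[11] S. Hoory, N. Linial & A. Wigderson (2006): *Expander graphs and their applications.* Bulletin of the AMS 43.

[12] L. Hutschenreiter, C. Baier & J. Klein (2017): *Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination.* GandALF 2017, arXiv:1709.02093.

[13] N. Jansen et al. (2014): *Accelerating parametric probabilistic verification.* QEST 2014.

[14] N. Jansen, S. Junges & J.-P. Katoen (2022): *Parameter synthesis in Markov models: A gentle survey.* arXiv:2207.06801.

[15] S. Junges, J.-P. Katoen, G. A. Pérez & T. Winkler (2020): *The complexity of reachability in parametric Markov decision processes.* arXiv:2009.13128.

[16] R. M. Karp (1972): *Reducibility among combinatorial problems.* In: Complexity of Computer Computations.

[17] T. Khovanova & Z. Scully (2013): *Efficient calculation of determinants of symbolic matrices with many variables.* arXiv:1304.4691.

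[18] R. Luce & E. Ng (2013): *On the minimum FLOPs problem in the sparse Cholesky factorization.* arXiv:1303.1754.

[19] J. Middeke, D. J. Jeffrey & C. Koutschan (2017): *Common factors in fraction-free matrix decompositions.* RICAM Report 2017-42.

[20] M. Yannakakis (1981): *Computing the minimum fill-in is NP-complete.* SIAM Journal on Algebraic and Discrete Methods 2.
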